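\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\val}{\mathit{value}}
\newcommand{\profit}{\mathit{profit}}
\newcommand{\topic}[1]{\medskip\noindent\textbf{#1}}

\title{Byzantine Selection: Sun Tzu's Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Byzantine Selection Problem, $n$ boxes advertise positive values, and a
player opens $\ell<n$ of them according to a lottery. An adversary who knows the
lottery, but not its outcome, empties $t<n$ boxes. Which lottery guarantees the
largest expected gain? Constantinescu and Wattenhofer proved that, given the
values in sorted order and with unit-cost arithmetic, an optimal lottery can be
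sampled in $O(n)$ time and written out in $O(n^2)$ time. We give a short,
self-contained proof of their theorem for all $t$ and $\ell$. It shows that the
problem reduces to a single fractional knapsack with $n$ explicit items, so that
the greedy rule solves it. The proof needs no structural analysis of optimal
solutions, no duality theorem, and no search through candidate solutions.
\end{abstract}

\section{Introduction}

One of the oldest pieces of advice in optimization concerns packing a knapsack
with divisible goods: take the good worth most per unit first, then the next
best, and stop when the bag is full~\cite{dantzig}. The advice relies on each
good having a fixed worth. It therefore seems useless against an opponent who
looks at our plan before deciding which goods to spoil.

Consider a puzzle in the style of Constantinescu and Wattenhofer~\cite{cw}. Four
boxes are labeled $30$, $20$, $15$ and $9$. Three contain what they promise, one
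is empty, and you may open three. Opening the three best guarantees $35$. Can a
lottery do better?

It can. Always open the boxes labeled $20$ and $15$. As your third box, take the
$30$ with probability $\frac23$ and the $9$ otherwise. If honest, the four boxes
contribute $20$, $20$, $15$ and $3$ in expectation, so you keep at least $38$
whichever one is empty. This lottery is optimal. It does not look greedy, since
it sometimes passes over the best box in favor of the worst. We will see that it
is greedy after all, once the goods are taken to be suitable \emph{slices} of
the boxes.

\topic{The Problem.} We are given values $v_1\ge\dots\ge v_n>0$ and integers
$1\le t,\ell<n$. We choose a distribution over sets of $\ell$ boxes. Knowing the
distribution, an adversary makes $t$ boxes \emph{byzantine}, that is, empty. We
want to maximize the expected total value of the opened boxes that are not
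byzantine.

\topic{Our Contribution.} We reprove the main theorem of~\cite{cw} (Theorem~3
there) in the same setting of sorted values and unit-cost arithmetic: an optimal
distribution can be sampled in linear time and listed in quadratic time. Our
contribution is the proof, which reduces the problem to one fractional knapsack
whose items do not depend on $\ell$. One inequality shows that no distribution
beats the knapsack optimum, and one change in the order of summation shows that
the greedy solution can be realized. Every step is proved below, including the
classical ones, and ties among the values need no separate treatment.

\section{Related Work}

The same game has been studied under several names. We describe the earlier
proofs and identify the ideas that we borrow.

\topic{Byzantine Selection.} The proof in~\cite{cw} passes to marginal
probabilities and applies three successive structural lemmas, arriving at a
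one-parameter family that contains an optimum. It then shows that the objective
is piecewise linear along this family, and visits the breakpoints by a
two-pointer simulation with two kinds of events. We use neither the structural
lemmas nor the simulation. We do keep the passage to marginals and the picture
of probability as water in vessels. The ratios $r_j$ below also come
from~\cite{cw}, where they solve the case $\ell=1$ via linear programming
duality.

\topic{Security Games.} Our player is the attacker in a zero-sum security game
with additive utilities. For one attacker resource, the idea of growing a prefix
of the most valuable targets appears in the ORIGAMI algorithm~\cite{origami}.
For several resources, Korzhyk, Conitzer and Parr~\cite{kcp} compute Nash
equilibria in quadratic time, even in general-sum games. For exactly our game,
Emadi and Bhattacharya~\cite{eb} gave a linear-time algorithm for the value and
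the optimal marginals, predating~\cite{cw}. They derive three possible forms of
an optimum by perturbation arguments, arrange the candidates in a
two-dimensional table, and show that only linearly many cells need inspection.
Clanin and Bhattacharya~\cite{cb} classify the equilibria of additive security
games into seven types and revisit the zero-sum case. Like~\cite{cw}, these last
two papers first determine what an optimum can look like and then search for it.
Our proof needs neither step.

\topic{Robust Optimization and Knapsacks.} A standard way to handle the sum of
the $t$ largest of several quantities is to introduce a threshold
variable~\cite{bs,ot}. The connection between~\cite{ot} and our game is noted
in~\cite{eb}, although the linear-time bounds of~\cite{ot} are for fixed
dimension. Here the technique gives one fractional knapsack for \emph{each}
threshold, and the best threshold still has to be found. We instead integrate
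over level sets, the familiar ``layer-cake'' device that also underlies the
Lov\'asz extension~\cite{lovasz}. This leaves a single knapsack, to which we
apply Dantzig's greedy rule~\cite{dantzig}.

\topic{Sampling with Given Marginals.} To turn marginals into a random set,
\cite{cw} invokes the rounding algorithms of~\cite{aziz,gandhi}. We use Madow's
systematic sampling~\cite{madow}, which yields both time bounds at once. The
method also appears in Grimmett's note~\cite{grimmett}, to which~\cite{cw}
refers.

\section{Preliminaries}

\noindent\textbf{Sets and Distributions.} Let $[n]:=\{1,\dots,n\}$ and
$a^+:=\max\{a,0\}$, and let $|I|$ denote the length of an interval $I$.
Following~\cite{cw}, $[n]^{(\ell)}$ is the family of $\ell$-element subsets of
$[n]$, and $\Delta([n]^{(\ell)})$ is the set of distributions over this family.
A \emph{pseudo-distribution} is a vector $x\in[0,1]^n$ with $\sum_i x_i=\ell$.

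\topic{Setup.} Throughout, $v_1\ge\dots\ge v_n>0$ and $1\le t,\ell<n$. As
in~\cite{cw}, the values are supplied in this order. An arithmetic operation, a
comparison, or a uniform draw from $[0,1)$ takes unit time.

\topic{Problem Definition.} We seek $p\in\Delta([n]^{(\ell)})$ maximizing
\[
  \val(p):=\min_{B\in[n]^{(t)}}\ \mathbb{E}_{S\sim p}
  \Big[\sum_{i\in S\setminus B}v_i\Big].
\]
The \emph{marginals} $x_i:=\mathbb{P}_{S\sim p}(i\in S)$ form a
pseudo-distribution, and by linearity of expectation $\val(p)$ equals
\begin{equation}\label{eq:value}
  \val(x):=\min_{B\in[n]^{(t)}}\ \sum_{i\notin B}v_ix_i .
\end{equation}
We call $v_ix_i$ the \emph{level} of box $i$. Thus $\val(x)$ is the sum of all
levels except the $t$ highest.

\section{Results and Technical Overview}\label{sec:overview}

Suppose we spread one unit of probability over the first $j$ boxes so that their
levels agree. The common level is $1/H_j$ and the guaranteed gain is $r_j$,
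where
\[
  H_j:=\sum_{i=1}^{j}\frac1{v_i},\qquad r_j:=\frac{(j-t)^+}{H_j}
  \qquad(j\in[n]).
\]
Set also $H_0:=r_0:=0$ and $v_{n+1}:=0$. We lengthen the prefix for as long as
the next box promises more than the current guarantee, stopping at
\[
  k:=\min\{j\in[n] : r_j\ge v_{j+1}\}.
\]
When only one box is opened, this is already the answer
(compare~\cite[Theorem~2]{cw}).

\begin{theorem}\label{thm:one}
Let $v_1\ge\dots\ge v_n>0$, $1\le t<n$ and $\ell=1$. Opening each box $i\le k$
with probability $1/(v_iH_k)$ is optimal. This distribution has value $r_k$ and
can be computed in $O(n)$ time.
\end{theorem}

For general $\ell$, picture box $i$ as a vessel of height $v_i$ and width
$1/v_i$, so that $x_i$ units of water rise to level $v_ix_i$. The main idea is
to cut the first $k$ vessels \emph{horizontally} at the heights of their rims,
and to leave the other vessels whole (Figure~\ref{fig:pieces}). The cuts define
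the height ranges
\[
  I_j:=[v_{j+1},v_j)\quad(1\le j<k),\qquad I_k:=[0,v_k),
\]
some of which may be empty. For every $i\le k$, the ranges $I_i,\dots,I_k$
partition $[0,v_i)$. We obtain $n$ \emph{pieces}. For $j\le k$, piece $j$ is the
part of vessels $1,\dots,j$ at heights in $I_j$. For $j>k$, it is vessel $j$. We
give piece $j$ a \emph{capacity} $w_j$, which is its area, and a \emph{rate}
$\rho_j$:
\[
  (w_j,\rho_j):=
  \begin{cases}
    (|I_j|\,H_j,\ r_j) & j\le k,\\
    (1,\ v_j) & j>k.
  \end{cases}
\]
These are the items of our knapsack. A \emph{filling} is a vector
$m\in\mathbb{R}^n$ with $0\le m_j\le w_j$ and $\sum_j m_j=\ell$, and we write
$\profit(m):=\sum_j\rho_jm_j$. The algorithm has three steps.

\begin{enumerate}
\item Fill the pieces one after another in non-increasing order of rate,
beginning with piece $k$, until $\ell$ units are used. Call the result the
\emph{greedy filling} $m^*$.
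\item Read off the amount of water in each vessel:
\begin{equation}\label{eq:xstar}
  x_i^*:=\frac1{v_i}\sum_{j=i}^{k}\frac{m_j^*}{H_j}\quad(i\le k),
  \qquad x_i^*:=m_i^*\quad(i>k).
\end{equation}
\item Draw a set of $\ell$ boxes with marginals $x^*$ by systematic sampling.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $v_1\ge\dots\ge v_n>0$ and $1\le t,\ell<n$. A distribution
$p\in\Delta([n]^{(\ell)})$ of maximum value can be sampled in $O(n)$ time. Its
support has at most $n$ sets, which can be listed with their probabilities in
$O(n^2)$ time. Its value is $\profit(m^*)$.
\end{theorem}

Section~\ref{sec:one} bounds the value by the knapsack optimum, which settles
$\ell=1$. Section~\ref{sec:general} shows that the bound is attained for every
$\ell$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.13cm,y=0.11cm,font=\small]
  \begin{scope}
    \fill[blue!18] (0,0)--(0,20)--(15,20)--(15,15)--(27,15)--(27,3)
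      --(47,3)--(47,0)--cycle;
    \draw[thick] (0,0) rectangle (6,30);
    \draw[thick] (6,0) rectangle (15,20);
    \draw[thick] (15,0) rectangle (27,15);
    \draw[thick] (27,0) rectangle (47,9);
    \node[above] at (3,30) {$30$};
    \node[above] at (10.5,20) {$20$};
    \node[above] at (21,15) {$15$};
    \node[above] at (37,9) {$9$};
    \node at (23.5,-4) {(a) The four vessels and their heights.};
  \end{scope}
  \begin{scope}[shift={(60,0)}]
    \fill[blue!18] (0,0)--(0,20)--(15,20)--(15,15)--(27,15)--(27,3)
      --(47,3)--(47,0)--cycle;
    \draw[thick] (0,20) rectangle (6,30);
    \draw[thick] (0,15) rectangle (15,20);
    \draw[thick] (0,0) rectangle (27,15);
    \draw[thick] (27,0) rectangle (47,9);
    \node at (3,25) {$1$};
    \node at (7.5,17.5) {$2$};
    \node at (13.5,7.5) {$3$};
    \node at (37,6) {$4$};
    \node at (23.5,-4) {(b) The four pieces and their indices.};
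  \end{scope}
\end{tikzpicture}
\caption{The opening puzzle, where $t=1$, $\ell=3$ and $k=3$. The capacities are
$w=(\frac13,\frac5{12},\frac94,1)$ and the rates are $\rho=(0,12,\frac{40}3,9)$.
The greedy rule fills piece $3$, then piece $2$, and puts the last $\frac13$
unit into piece $4$, for a profit of $30+5+3=38$. Read by vessels, the same
water gives $x^*=(\frac23,1,1,\frac13)$.}
\label{fig:pieces}
\end{figure}

\section{The Case \texorpdfstring{$\ell=1$}{l = 1}}\label{sec:one}

The two lemmas of this section hold for every $\ell$. The first says that the
rates rise to a peak at piece $k$ and then fall, and that the pieces have room
for all the water. In particular, the greedy filling is well defined.

\begin{lemma}\label{lem:rates}
We have $k>t$ and $\rho_1\le\dots\le\rho_k\ge\dots\ge\rho_n$. Moreover,
$\sum_jw_j=n$.
\end{lemma}

\begin{proof}
For $j\le t$ we have $r_j=0<v_{j+1}$, so $k>t$. For $t\le j<k$ we have
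$r_j<v_{j+1}$, hence
\[
  r_jH_{j+1}=j-t+\frac{r_j}{v_{j+1}}<j+1-t=r_{j+1}H_{j+1}.
\]
Thus $r_1\le\dots\le r_k$, while $r_k\ge v_{k+1}\ge\dots\ge v_{n+1}$ by the
choice of $k$. Finally,
$\sum_{j\le k}|I_j|H_j=\sum_{i\le k}\frac1{v_i}\sum_{j=i}^k|I_j|=k$, and the
other $n-k$ capacities equal $1$.
\end{proof}

The second lemma is the core of the argument: however the water is poured, the
part that lies in piece $j$ earns at most $\rho_j$ per unit.

\begin{lemma}\label{lem:upper}
For every pseudo-distribution $x$ there is a filling $m$ with
$\val(x)\le\profit(m)$.
\end{lemma}

\begin{proof}
For a height $h\ge0$, consider those of the first $k$ vessels that are wet at
that height, and their total width:
\[
  A(h):=\{i\in[k]: v_ix_i>h\},\qquad W(h):=\sum_{i\in A(h)}\frac1{v_i}.
\]
Let $m_j$ be the amount of water in piece $j$, that is,
$m_j:=\int_{I_j}W(h)\,dh$ for $j\le k$ and $m_j:=x_j$ for $j>k$. If $h\in I_j$,
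then $A(h)\subseteq[j]$, because $j<i\le k$ implies $v_ix_i\le v_{j+1}\le h$. So
$W(h)\le H_j$ on $I_j$, and hence $0\le m_j\le w_j$. Each $i\le k$ belongs to
$A(h)$ exactly for $h\in[0,v_ix_i)$, so $\sum_{j\le k}m_j=\sum_{i\le k}x_i$.
Therefore $m$ is a filling.

List the boxes of $[k]$ by non-increasing level, and let $B$ consist of the
first $t$ of them. Fix $j\le k$ and $h\in I_j$, and put $a:=|A(h)|\le j$. Both
$A(h)$ and $B$ are initial segments of the list, so
\[
  |A(h)\setminus B|\;=\;(a-t)^+\;=\;r_aH_a\;\le\;r_j\,W(h).
\]
Here $r_a\le r_j$ by Lemma~\ref{lem:rates}, and $H_a\le W(h)$ because $H_a$ is
the sum of the $a$ smallest widths. Integrating over all heights gives
\[
  \sum_{i\in[k]\setminus B}v_ix_i
  =\sum_{j\le k}\int_{I_j}|A(h)\setminus B|\,dh
  \le\sum_{j\le k}r_jm_j .
\]
Adding $\sum_{i>k}v_ix_i$ to both sides yields
$\val(x)\le\sum_{i\notin B}v_ix_i\le\profit(m)$.
\end{proof}

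\begin{proof}[Proof of Theorem~\ref{thm:one}]
No rate exceeds $r_k$, so for $\ell=1$ Lemma~\ref{lem:upper} bounds every value
by $r_k$. The stated distribution has $k$ levels equal to $1/H_k$ and all others
equal to $0$, so its value is $r_k$. One pass over the input finds $k$ and
$H_k$.
\end{proof}

\section{The General-\texorpdfstring{$\ell$}{l} Case}\label{sec:general}

We first recall why every pseudo-distribution comes from a lottery over sets.

\begin{lemma}[Systematic sampling~\cite{madow}]\label{lem:sampling}
Every pseudo-distribution $x$ is the vector of marginals of some
$p\in\Delta([n]^{(\ell)})$ supported on at most $n$ sets. Given $x$, we can
sample from $p$ in $O(n)$ time and list $p$ in $O(n^2)$ time.
\end{lemma}

\begin{proof}
Let $s_i:=x_1+\dots+x_i$, with $s_0:=0$. The intervals $J_i:=[s_{i-1},s_i)$
partition $[0,\ell)$. Draw $u$ uniformly from $[0,1)$, and let $S(u)$ be the set
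of those $i$ for which $J_i$ contains one of the points $u,u+1,\dots,u+\ell-1$.
One left-to-right scan computes $S(u)$. As $J_i$ is half-open and $|J_i|\le1$,
it contains at most one of the points. Hence $|S(u)|=\ell$ and
\[
  \mathbb{P}(i\in S(u))=\sum_{c=0}^{\ell-1}\big|J_i\cap[c,c+1)\big|=x_i .
\]
Since $s_0$ and $s_n$ are integers, the fractional parts of $s_0,\dots,s_n$ cut
$[0,1)$ into at most $n$ half-open intervals, and $S(u)$ is constant on each. To
list $p$, sort the fractional parts and run one scan per interval, using the
length of the interval as the probability.
\end{proof}

\subsection{The Greedy Pseudo-Distribution}

It remains to check that the greedy filling earns its full profit against every
adversary. This is where it matters that piece $k$ is filled first.

\begin{lemma}\label{lem:lower}
The vector $x^*$ in~\eqref{eq:xstar} is a pseudo-distribution, and
$\val(x^*)=\profit(m^*)$.
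\end{lemma}

\begin{proof}
Write $z_i:=v_ix_i^*$. For $i\le k$ we have
$0\le z_i=\sum_{j=i}^km_j^*/H_j\le\sum_{j=i}^k|I_j|=v_i$, and for $i>k$ we have
$0\le x_i^*\le w_i=1$. So $x^*\in[0,1]^n$. Changing the order of summation gives
$\sum_{i\le k}x_i^*=\sum_{j\le k}m_j^*$, so the entries of $x^*$ sum to $\ell$.

By definition, $z_1\ge\dots\ge z_k$. Also $z_k\ge z_i$ for all $i>k$: either
piece $k$ is full and $z_k=v_k\ge v_i\ge z_i$, or no other piece has received
water and $z_i=0$. Since $t<k$, the levels $z_1,\dots,z_t$ are therefore the $t$
highest. The term $m_j^*/H_j$ occurs in exactly $(j-t)^+$ of the levels
$z_{t+1},\dots,z_k$, so
\[
  \val(x^*)=\sum_{i>t}z_i
  =\sum_{j\le k}\frac{(j-t)^+}{H_j}\,m_j^*+\sum_{j>k}v_jm_j^*
  =\profit(m^*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda$ be the rate of the last piece that receives water in $m^*$. Pieces
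of higher rate are full and pieces of lower rate are empty. Since all fillings
sum to $\ell$, every filling $m$ satisfies
\[
  \profit(m^*)-\profit(m)=\sum_j(\rho_j-\lambda)(m_j^*-m_j)\ge0 .
\]
By~\eqref{eq:value} and Lemma~\ref{lem:upper}, no distribution has value above
$\profit(m^*)$. By Lemma~\ref{lem:lower}, any distribution with marginals $x^*$
attains this value.

The numbers $H_j$, $k$, $w_j$ and $\rho_j$ take $O(n)$ time to compute. By
Lemma~\ref{lem:rates}, a greedy order is obtained by taking piece $k$ and then
merging the lists $k-1,\dots,1$ and $k+1,\dots,n$, both already sorted by rate.
This gives $m^*$ in $O(n)$ time, and one pass of suffix sums gives $x^*$.
Applying Lemma~\ref{lem:sampling} to $x^*$ completes the proof.
\end{proof}

\section{Conclusion and Future Work}

Slicing the $k$ most valuable boxes horizontally turns Byzantine selection into
a fractional knapsack, and the theorem of~\cite{cw} follows from the greedy
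rule. The pieces and their order do not depend on $\ell$. A single pouring
process thus passes through optimal marginals for every $\ell$, and
by~\eqref{eq:xstar} no box becomes less likely to be opened as $\ell$ grows.

The proof uses the fact that the tallest vessels are also the narrowest. This
can fail if boxes have different opening costs, and it would be interesting to
know whether a comparable decomposition exists in that case. The same question
can be asked when the opened set must satisfy a matroid constraint.

\begin{thebibliography}{99}

\bibitem{aziz} H.~Aziz, O.~Lev, N.~Mattei, J.~S. Rosenschein and T.~Walsh.
Strategyproof peer selection using randomization, partitioning, and
apportionment. \emph{Artificial Intelligence} 275, 2019.

\bibitem{bs} D.~Bertsimas and M.~Sim. Robust discrete optimization and network
flows. \emph{Mathematical Programming} 98, 2003.

\bibitem{cb} J.~Clanin and S.~Bhattacharya. Additive security games: Structure
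and optimization. arXiv:2208.02298, 2022.

\bibitem{cw} A.~Constantinescu and R.~Wattenhofer. Byzantine game theory: Sun
Tzu's boxes. arXiv:2502.14812, 2025.

\bibitem{dantzig} G.~B. Dantzig. Discrete-variable extremum problems.
\emph{Operations Research} 5(2), 1957.

\bibitem{eb} H.~Emadi and S.~Bhattacharya. On the characterization of saddle
point equilibrium for security games with additive utility. arXiv:2007.14478,
2020.

\bibitem{gandhi} R.~Gandhi, S.~Khuller, S.~Parthasarathy and A.~Srinivasan.
Dependent rounding and its applications to approximation algorithms.
\emph{Journal of the ACM} 53(3), 2006.

\bibitem{grimmett} G.~Grimmett. Stochastic apportionment. \emph{American
Mathematical Monthly} 111(4), 2004.

\bibitem{origami} C.~Kiekintveld, M.~Jain, J.~Tsai, J.~Pita, F.~Ord\'o\~nez and
M.~Tambe. Computing optimal randomized resource allocations for massive security
games. In \emph{AAMAS}, 2009.

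\bibitem{kcp} D.~Korzhyk, V.~Conitzer and R.~Parr. Security games with multiple
attacker resources. In \emph{IJCAI}, 2011.

\bibitem{lovasz} L.~Lov\'asz. Submodular functions and convexity. In
\emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem{madow} W.~G. Madow. On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics} 20(3), 1949.

\bibitem{ot} W.~Ogryczak and A.~Tamir. Minimizing the sum of the $k$ largest
functions in linear time. \emph{Information Processing Letters} 85(3), 2003.

\end{thebibliography}

\end{document}
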